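# Existence of horizon-independent warm starts for stochastic linear programs with random right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** An interior point method for a multistage stochastic linear program can be started by copying an iterate from a reduced event tree and repairing it with one Newton step. We ask how much this step can absorb if the iterate is chosen well. We assume that the reduced problem is strictly primal–dual feasible, that the recourse matrices have full row rank, and that the complete tree refines the reduced one and changes only its right-hand sides, within symmetric convex sets. Let $d$ bound the dimension of the state and the uncertainty at a node, and let $N_R$ be the number of reduced scenarios. Suppose that some nonanticipative policy copes with the deviations magnified by a factor of order $d^3\log(2N_R)$, at excess cost $J$. Then for every $G>J$ there is a reduced iterate with duality gap $G$ from which the full step succeeds on every such complete tree. The factor does not depend on the horizon, the number of variables, the complete tree or any condition number. Without magnification the hypothesis is necessary. A factor of at least $d$, and one of order at least $\sqrt{\log N_R}$, can be needed. The iterate is obtained from a fixed point theorem, and we give no efficient method to compute it.

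**Mathematics Subject Classification** 90C15 · 90C51 · 90C17

## 1 Introduction

The deterministic equivalent of a multistage stochastic program typically grows exponentially with the planning horizon. Colombo, Gondzio and Grothey [6] proposed to run the early iterations of an interior point method on a much smaller tree. They copy the resulting iterate to the nodes of the complete tree, and analyse a single Newton step, the *modification step*, that removes the infeasibility.

Their guarantee requires the deviations between the two trees to be of order $1/\sqrt n$, where $n$ is the number of variables in the complete problem. It also involves the size of the iterate and the conditioning of the constraints. The iterate in that analysis is any point of a symmetric neighbourhood of the central path. Yet the reduced problem is solved only to provide a starting point, so we are free to stop elsewhere.

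This suggests a question. *If the reduced iterate is chosen as well as possible, how does the modification step compare with the best nonanticipative way of absorbing the deviations?* The step is a weighted least squares correction, and the iterate supplies just one weight per variable. A general policy may depend nonlinearly on the whole history, so one might expect its advantage to grow with the horizon.

We show that it does not, when only right-hand sides deviate, within symmetric convex sets, and the rank and feasibility assumptions of Sect. 2 hold. Let $J(K)$ be the least excess cost of a policy that copes with the deviations magnified by $K$. Let $G^*$ be the infimum of the duality gaps of the reduced iterates from which the step succeeds on every refinement of the reduced tree. We prove that

$$
J(1)\le G^*\le J(K)\qquad\text{whenever}\quad K>C\,d^3\log_2(2N_R). \tag{1}
$$

Here $C$ is an absolute constant, $N_R$ is the number of reduced scenarios, and $d$ bounds the dimension of the state and the uncertainty at one node. For a reduced tree with one or two scenarios, the factor depends on $d$ alone. The deviations need not be independent or have mean zero. The result concerns the existence of the iterate, not the cost of finding it.

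Sections 2 and 3 describe the model, the step and related work. In Sect. 4 we express the step in terms of the reduced tree and obtain the first inequality in (1). The second is proved in Sect. 5. Section 6 gives lower bounds, one of which shows that the iterate cannot be confined to a fixed symmetric neighbourhood. Section 7 concludes.

## 2 Stochastic programming

### 2.1 Reduced and complete trees

In a rooted tree we denote the root by $1$ and the parent of $k$ by $a(k)$. We write $j\preceq k$ if $j$ lies on the path from the root to $k$, and $j\prec k$ if also $j\ne k$. Unmarked norms are Euclidean or spectral.

The reduced tree $\mathcal T_R$ has $N_R$ leaves and positive path probabilities $p_R^k$. We put $\Lambda=\log_2(2N_R)$. The *reduced problem* is

$$
\min\ \sum_{k\in\mathcal T_R}p_R^k(q^k)^\top x^k\quad\text{s.t.}\quad T^kx^{a(k)}+W^kx^k=h^k,\quad x^k\ge0,\quad k\in\mathcal T_R, \tag{2}
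$$

where the first term of the constraint is absent at the root. We abbreviate it as $\min\{c_R^\top x: A_Rx=b_R,\ x\ge0\}$. It has $n_R$ variables and optimal value $\mathrm{opt}_R$.

Each node has a compact convex set $\Xi^k=-\Xi^k$ of possible deviations from $h^k$, with $\Xi^1=\{0\}$. Let $\mathcal S_k=\operatorname{span}\Xi^k+\operatorname{range}T^k$, with $\mathcal S_1=\{0\}$. We assume the following throughout, for an integer $d\ge1$.

**(A1)** Problem (2) and its dual are strictly feasible, and every $W^k$ has full row rank.

**(A2)** For every $k$, $\dim\mathcal S_k\le d$, and the matrix obtained by stacking the $T^j$ of the children $j$ of $k$ has rank at most $d$.

A node may have any number of variables and local constraints.

Consider an event tree $\mathcal T$ with positive path probabilities $p^l$. Let $r:\mathcal T\to\mathcal T_R$ map the root to the root, and the children of each $l$ to children of $r(l)$. Put $\omega^l=p^l/p_R^{r(l)}$. We call $\mathcal T$ a *refinement* of $\mathcal T_R$ if

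$$
\sum_{l':\ a(l')=l,\ r(l')=k}\omega^{l'}=\omega^l\qquad\text{for every } l\in\mathcal T \text{ and every child } k \text{ of } r(l), \tag{3}
$$

and if each node $l$ has the matrices and costs of $r(l)$ and a right-hand side $h^{r(l)}+\xi^l$ with $\xi^l\in\Xi^{r(l)}$. Its deterministic equivalent, with matrix $A$ and $n$ variables, is the *complete problem*.

Identity (3) is the property behind [6, Lemma 1]. It holds if the reduced tree keeps all nodes up to some stage and one scenario below each node of that stage. In particular, it is automatic if $N_R=1$. By induction, (3) gives

$$
\sum_{l'\succeq l,\ r(l')=j}\omega^{l'}=\omega^l\qquad\text{for all } j\succeq r(l). \tag{4}
$$

### 2.2 Policies and their excess cost

A *$K$-policy* is a measurable map that assigns to every $\xi\in\prod_{k\in\mathcal T_R}K\Xi^k$ a vector $\tilde x(\xi)\ge0$ with $A_R\tilde x(\xi)=b_R+\xi$, such that $\tilde x^k$ depends only on the $\xi^j$ with $j\preceq k$. Its *excess cost* is

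$$
\sup_\xi\ \tfrac12\,c_R^\top\big(\tilde x(\xi)+\tilde x(-\xi)\big)-\mathrm{opt}_R .
$$

This is nonnegative, since the average of $\tilde x(\xi)$ and $\tilde x(-\xi)$ is feasible in (2). It is at most the worst-case cost of the policy minus $\mathrm{opt}_R$. We let $J(K)$ be the infimum of the excess costs of all $K$-policies, with $J(K)=\infty$ if there are none.

## 3 Warm-start with interior point methods

A *reduced iterate* is a point with $A_Rx=b_R$, $A_R^\top y+s=c_R$ and $x,s>0$. Its complementarity products are $w_i=x_is_i$, and its gap is $\sum_iw_i$. Under (A1), the map $(x,y,s)\mapsto w$ is a homeomorphism onto the positive orthant [12]. The symmetric neighbourhood $\mathcal N_s(\gamma)$ consists of the iterates with $\gamma\mu\le w_i\le\mu/\gamma$ for all $i$, where $\mu$ is the mean of the $w_i$.

Following [6], we transfer a reduced iterate to a refinement by

$$
\hat x^l=x^{r(l)},\qquad(\hat y^l,\hat s^l)=\omega^l\,(y^{r(l)},s^{r(l)}).
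$$

By (3), this point is dual feasible in the complete problem. Its primal residual is $\xi_b=(\xi^l)_{l\in\mathcal T}$, and (4) gives $\hat x^\top\hat s=x^\top s$. Writing capital letters for diagonal matrices, the modification step solves

$$
\begin{bmatrix}A&0&0\\0&A^\top&I\\ \hat S&0&\hat X\end{bmatrix}
\begin{bmatrix}\Delta x\\ \Delta y\\ \Delta s\end{bmatrix}
=\begin{bmatrix}\xi_b\\0\\0\end{bmatrix}. \tag{5}
$$

Equivalently, $\Delta x$ minimises $\sum_i(\hat s_i/\hat x_i)\Delta x_i^2$ subject to $A\Delta x=\xi_b$.

Since $\hat S^{-1}\Delta s=-\hat X^{-1}\Delta x$, the full step reaches a strictly feasible primal–dual point exactly when $\|\hat X^{-1}\Delta x\|_\infty<1$. It multiplies the $i$th complementarity product by $1-(\Delta x_i/\hat x_i)^2$, so it does not increase the gap. We call a reduced iterate *universal* if the full step reaches a strictly feasible point for every refinement. We let $G^*$ be the infimum of the gaps of universal iterates.

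### 3.1 Literature review

Yıldırım and Wright [19] and Gondzio and Grothey [9] give conditions under which one step absorbs a perturbation of a linear program. Theorem 8 of [6] adapts this analysis to reduced trees. It requires

$$
\varepsilon B^2\max\{\|A^\top(AA^\top)^{-1}\|_\infty,\ |\mathcal T_R|\}\le\tfrac12\beta\,(1+\sqrt n/\gamma)^{-1},
$$

where $\beta<1$, $\varepsilon$ bounds the deviations, and $B$ bounds the iterate and the reciprocals of $x$ and $s$. That theorem also allows deviations in the matrices and costs, which we do not treat.

Colombo and Grothey extend the approach to sequences of trees [7] and to starting points built by decomposition [8]. Steinbach [17] combines successive tree refinement with a recursive solution of the Newton system. For two-stage problems, Mehrotra and Özevin [15] obtain an iteration bound independent of the number of scenarios under a probabilistic assumption.

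For deviations with conditional mean zero, step (5) turns out to be an affine decision rule in the sense of Ben-Tal et al. [2]. Bertsimas, Iancu and Parrilo [4] prove that affine rules are optimal for a class of multistage problems with one state variable. For covering problems with $m$ uncertain parameters in total, approximation factors $O(\sqrt m)$ are known for affine rules with two stages [3] and for piecewise affine rules with many stages [18]. These works measure cost ratios and admit uncertainty sets that are not products, and $m$ grows with the horizon. They are also free to design the rule, whereas here it is dictated by (5). We know of no earlier horizon-independent comparison between step (5) and arbitrary policies.

Our proof borrows several ideas. Weights defined by a self-consistency condition go back to Lewis [14], and were brought into path-following by Lee and Sidford [13]. The decomposition in Sect. 4.2 follows the pattern of multiwavelet bases [1]. Lemma 4 is a version, for time-varying systems on trees, of the bound on the $\ell_1$ norm of an impulse response by Hankel singular values [5]. Its proof uses heavy paths [16].

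## 4 The modification step seen from the reduced tree

We fix a reduced iterate and put $D=(XS^{-1})^{1/2}$ and $\bar A=A_RD$, with blocks $\bar T^k$ and $\bar W^k$. On a refinement we use the scaled step $v^l=(D^{r(l)})^{-1}\Delta x^l$. For a variable $i$ of node $r(l)$,

$$
\Delta x_i^l/\hat x_i^l=v_i^l/\sqrt{w_i}. \tag{6}
$$

The vector $v$ is the shortest solution of the scaled constraints in the inner product $\langle v,v'\rangle_\omega=\sum_l\omega^l(v^l)^\top v'^{\,l}$.

### 4.1 Responses to a single deviation

Let $E_k$ be the coordinate projector of $\mathbb R^{n_R}$ onto the variables of the subtree rooted at $k$, and let

$$
\mathcal X_k=\{z\in\operatorname{range}E_k:\ \bar Az=0\}.
$$

For a right-hand side $\xi$ of node $k$, let $R_k\xi$ be the shortest $z\in\operatorname{range}E_k$ such that $\bar Az$ equals $\xi$ in block $k$ and vanishes elsewhere. It exists by (A1), and it is the only solution orthogonal to $\mathcal X_k$. The map $R_k$ is linear and injective. We put $\mathcal R_k=R_k\mathcal S_k$, so that $\dim\mathcal R_k\le d$ and $\mathcal R_1=\{0\}$.

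Let $\mathcal K_k$ consist of the vectors of $\mathcal X_k$ that are supported on node $k$ alone. Define $\mathcal Q_k$ by the orthogonal decomposition

$$
\mathcal X_k=\mathcal K_k\oplus\mathcal Q_k\oplus\bigoplus_{a(j)=k}\mathcal X_j,
$$

and let $Q_k$ be the orthogonal projector onto $\mathcal Q_k$.

For $l\in\mathcal T$ and $z\in\operatorname{range}E_{r(l)}$, let $\iota_lz$ be the vector on the complete tree with component $z^{r(l')}$ at each $l'\succeq l$ and zero elsewhere.

**Lemma 1** *On every refinement, the scaled step is*

$$
v=\sum_{l\in\mathcal T}\iota_l\Big(R_{r(l)}\xi^l-\sum_{j\succ r(l)}Q_{r(l)}R_j\,\bar\xi^{\,j|l}\Big),\qquad
\bar\xi^{\,j|l}=\sum_{l'\succ l,\ r(l')=j}\frac{\omega^{l'}}{\omega^l}\,\xi^{l'}\in\Xi^j. \tag{7}
$$

*Proof* The membership in $\Xi^j$ follows from (4) and convexity. Identity (4) also gives

$$
\langle\iota_lz,\iota_{l'}z'\rangle_\omega=\omega^{l'}z^\top z'\qquad\text{for } l\preceq l', \tag{8}
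$$

and the product vanishes for incomparable nodes. Hence the spaces $\iota_l(\mathcal K_{r(l)}\oplus\mathcal Q_{r(l)})$, $l\in\mathcal T$, are mutually orthogonal. They lie in the null space of the scaled complete matrix.

They also span this null space. Take a null vector $v'$ and a node $l$ such that $v'$ vanishes at all strict ancestors of $l$, and put $k=r(l)$. Then $\bar W^kv'^{\,l}=0$, so by (A1) some $z\in\mathcal X_k$ has $z^k=v'^{\,l}$. Projecting $z$ onto $\mathcal K_k\oplus\mathcal Q_k$ leaves $z^k$ unchanged. Subtracting the lift of this projection clears node $l$ and changes only its subtree. We can continue in this way from the root to the leaves.

The vector $v^0=\sum_l\iota_lR_{r(l)}\xi^l$ satisfies the scaled constraints. Thus $v$ is $v^0$ minus its projections onto the spaces above. Let $k=r(l)$ and $z\in\mathcal K_k\oplus\mathcal Q_k$. For $l'\preceq l$ we have $z\in\mathcal X_{r(l')}$, so $z$ is orthogonal to $R_{r(l')}\xi^{l'}$. By (8),

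$$
\langle\iota_lz,v^0\rangle_\omega=\omega^l\,z^\top\sum_{j\succ k}R_j\bar\xi^{\,j|l}.
$$

The sum vanishes on node $k$, so it is orthogonal to $\mathcal K_k$. By (8) with $l'=l$, the projection is $\iota_lQ_k\sum_{j\succ k}R_j\bar\xi^{\,j|l}$. This proves (7). □

The first term in (7) reacts to observed deviations. The second prepares for the conditional means of future ones. We can now prove the first inequality in (1).

**Theorem 2** *If $(x,y,s)$ is universal and has gap $G$, then $\tilde x(\xi)=x+D\sum_kR_k\xi^k$ is a $1$-policy of excess cost at most $G$. Hence $J(1)\le G^*$.*

*Proof* The map satisfies the equations and is nonanticipative. Given $\xi\in\prod_k\Xi^k$, build a refinement in which each node $l$ has, for each child $k$ of $r(l)$, two equally likely children with deviations $\xi^k$ and $-\xi^k$. All conditional means in (7) vanish. At the node over $k$ reached by choosing only plus signs, the new primal point is $\tilde x^k(\xi)$. This vector is therefore positive. The excess cost is $c_R^\top x-\mathrm{opt}_R\le G$. □

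### 4.2 An orthogonal decomposition

We next bound (7) by quantities that do not involve the complete tree. Define

$$
\mathcal Z_k=\{z\text{ supported on node }k:\ \bar W^kz^k\in\mathcal S_k,\ z\perp\mathcal K_k\},\qquad
\mathcal O_k=\operatorname{range}\sum_{a(j)=k}R_j\bar T^j .
$$

By (A2), $\dim\mathcal O_k\le d$. Since $\bar A$ is injective on $\mathcal Z_k$, (A2) also gives $\dim\mathcal Z_k\le2d$.

Let $z\in\mathcal R_k+\mathcal Q_k$. Its component at node $k$ lies in $\mathcal Z_k$. Moreover, $\bar Az$ vanishes outside block $k$, and $z\perp\mathcal X_j$ for each child $j$. This forces $E_jz=-R_j\bar T^jz^k$. Consequently

$$
\mathcal R_k\oplus\mathcal Q_k\subseteq\mathcal Z_k\oplus\mathcal O_k,\qquad E_j\mathcal O_k\subseteq\mathcal R_j\quad\text{for } a(j)=k. \tag{9}
$$

Whenever a node $k$ has more than two children, insert auxiliary vertices between $k$ and its children so that every vertex has at most two. Call the resulting tree $\mathcal B$. It still has $N_R$ leaves. For an auxiliary vertex $u$ inserted below $k$, let $E_u$ project onto the variables of the nodes below $u$, and put $\mathcal R_u=E_u\mathcal O_k$ and $\mathcal Z_u=\{0\}$.

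For every vertex $u$ of $\mathcal B$ let

$$
\mathcal Y_u=\mathcal Z_u\oplus\bigoplus_{u'\text{ child of }u\text{ in }\mathcal B}\mathcal R_{u'},\qquad\text{so that}\quad\dim\mathcal Y_u\le4d .
$$

By (9), $\mathcal R_u\subseteq\mathcal Y_u$. Let $\mathcal V_u$ be the orthogonal complement of $\mathcal R_u$ in $\mathcal Y_u$, and let $V_u$ be its orthogonal projector. We have

$$
\mathcal Q_k\subseteq\mathcal V_k,\qquad E_m\mathcal Y_u\subseteq\mathcal R_m\ \text{ for } u\prec m,\qquad \mathcal R_m\subseteq\bigoplus_{u\prec m}\mathcal V_u . \tag{10}
$$

The first inclusion follows from (9). The second follows by induction, since $E_{u'}\mathcal Y_u=\mathcal R_{u'}\subseteq\mathcal Y_{u'}$ for a child $u'$ of $u$. It shows that $\mathcal V_u\perp\mathcal V_m$ for $u\prec m$. Incomparable vertices have disjoint supports, so all the $\mathcal V_u$ are mutually orthogonal. The third inclusion follows from $\mathcal R_{u'}\subseteq\mathcal V_u\oplus\mathcal R_u$ and $\mathcal R_1=\{0\}$.

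Let $\mathbb B$ be the unit ball of $\mathbb R^d$. By John's theorem [11], applied in the span of $\Xi^k$, there are matrices $C_k$ with $d$ columns such that

$$
d^{-1/2}C_k\mathbb B\subseteq\Xi^k\subseteq C_k\mathbb B. \tag{11}
$$

We fix them independently of the iterate and put $B_k=R_kC_k$. Let $k(i)$ be the node containing variable $i$, and let $e_i$ be the $i$th unit vector. Define

$$
\alpha_u=\sum_{j\in\mathcal T_R,\ j\succ u}\|V_uB_j\|,\qquad f_i=\sum_{u\in\mathcal B,\ u\preceq k(i)}\alpha_u\|V_ue_i\| .
$$

**Lemma 3** *On every refinement, $|v_i^l|\le2f_i$ for every node $l$ and every variable $i$ of $r(l)$.*

*Proof* Only the nodes $l'\preceq l$ contribute to $v^l$ in (7), and their images are the nodes $j\preceq k(i)$. For $\xi\in\Xi^j$, (10) and (11) give

$$
|e_i^\top R_j\xi|\le\sum_{u\prec j}\|V_ue_i\|\,\|V_uB_j\| .
$$

Summing over $j\preceq k(i)$ bounds the contribution of the first terms in (7) by $f_i$. Since $\mathcal Q_k\subseteq\mathcal V_k$, we also have $|e_i^\top Q_kR_j\xi|\le\|V_ke_i\|\,\|V_kB_j\|$. Summing over $k\preceq k(i)$ and $j\succ k$ bounds the contribution of the second terms by $f_i$. □

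## 5 Analysis of the warm-start iterate

The entries of $f$ are sums of absolute values along the whole horizon, so orthogonality alone does not control them. The following lemma does so by using the bound on the dimensions.

Consider a finite set of *rows* $\rho$, each placed at a vertex $o(\rho)$ of $\mathcal B$. For $u\preceq o(\rho)$, let $M_{\rho u}$ be a linear map from $\mathcal V_u$ to a Euclidean space that depends only on $\rho$. The *corner* at a vertex $m$ is the block matrix formed by the $M_{\rho u}$ with $u\preceq m\preceq o(\rho)$. The nuclear norm of a matrix is the sum of its singular values.

**Lemma 4** *If every corner has nuclear norm at most $\eta$, then for all nonnegative vectors $(a_u)$ and $(b_\rho)$,*

$$
\sum_{\rho}\ \sum_{u\preceq o(\rho)}a_ub_\rho\|M_{\rho u}\|\le2\pi\eta\sqrt\Lambda\,\|a\|\,\|b\| .
$$

*Proof* We first restrict $u$ to a downward path $u_1,u_2,\dots$, and the rows to those placed in the subtree of $u_1$. We claim that the inequality then holds without $\sqrt\Lambda$, with $a$ and $b$ restricted in the same way. In this part $s,m,t$ denote positions on the path.

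We may assume that both restricted vectors have norm one. Let $t(\rho)$ be the last position with $u_{t(\rho)}\preceq o(\rho)$. Put

$$
\bar b_t^2=\sum_{t(\rho)=t}b_\rho^2,\qquad\kappa_t=a_t^2+\bar b_t^2,\qquad\kappa[s,t]=\sum_{s\le m\le t}\kappa_m .
$$

Omitting terms with $a_sb_\rho=0$, the restricted sum equals

$$
\sum_m\kappa_m\sum_{s\le m}\ \sum_{t(\rho)\ge m}\frac{a_sb_\rho\|M_{\rho u_s}\|}{\kappa[s,t(\rho)]}. \tag{12}
$$

As $\sum_m\kappa_m=2$, it suffices to bound the inner double sum by $\pi\eta$ for each $m$.

The blocks in that sum belong to the corner at $u_m$. By the singular value decomposition and the triangle inequality, it is enough to obtain the bound $\pi$ with $\|M_{\rho u_s}\|$ replaced by $g_sg'_\rho$, for nonnegative vectors $g,g'$ of norm at most one. Put

$$
\bar g_t^2=\sum_{t(\rho)=t}(g'_\rho)^2,\qquad P_s=\sum_{s\le s'\le m}a_{s'}^2,\qquad P'_t=\sum_{m\le t'\le t}\bar b_{t'}^2 .
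$$

Then $\kappa[s,t]\ge P_s+P'_t$. Let $\phi$ equal $g_s/a_s$ on the interval $(P_s-a_s^2,P_s]$, and let $\chi$ equal $\bar g_t/\bar b_t$ on $(P'_t-\bar b_t^2,P'_t]$. Let both vanish elsewhere. These functions have norm at most one in $L^2(0,\infty)$. By the Cauchy–Schwarz inequality, the sum to be bounded is at most

$$
\sum_{s\le m\le t}\frac{a_sg_s\,\bar b_t\bar g_t}{P_s+P'_t}\le\int_0^\infty\!\!\int_0^\infty\frac{\phi(\zeta)\chi(\zeta')}{\zeta+\zeta'}\,d\zeta\,d\zeta'\le\pi\|\phi\|_{L^2}\|\chi\|_{L^2}\le\pi .
$$

The middle estimate is Hilbert's integral inequality [10, Theorem 316]. This proves the claim.

Now partition $\mathcal B$ into downward paths by joining each vertex that is not a leaf to a child with the most leaves below it. Moving down along any other edge at least halves the number of leaves. Each row therefore lies in the subtrees of the top vertices of at most $\Lambda$ paths. Summing the claim over the paths and applying the Cauchy–Schwarz inequality completes the proof. □

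If all the sets $\Xi^k$ equal $\{0\}$, the step is zero. We exclude this case in the next two subsections. Then some $B_k$ is nonzero, and (10) implies $f\ne0$.

### 5.1 Bounding the step

Consider the families $\Gamma=(\Gamma_k)_{k\in\mathcal T_R}$ of positive semidefinite $n_R\times n_R$ matrices with $\operatorname{range}\Gamma_k\subseteq\mathcal R_k$ and $\sum_k\operatorname{tr}\Gamma_k=1$. They form a nonempty compact convex set. On it we maximise a concave function:

$$
\psi=\max_\Gamma\sum_{j\in\mathcal T_R}\tau_j(\Gamma),\qquad\tau_j(\Gamma)=\Big(\sum_{k\preceq j}\operatorname{tr}B_j^\top\Gamma_kB_j\Big)^{1/2}. \tag{13}
$$

The value $\psi$ links the step to arbitrary policies. We show first that it bounds the step.

**Lemma 5** *We have $\|f\|\le32\pi^2d^2\Lambda\,\psi$.*

*Proof* Let $\Gamma$ be optimal and write $\tau_j=\tau_j(\Gamma)$. For a unit vector $z\in\mathcal R_k$, multiply the family by $1-t$ and add $tzz^\top$ to its $k$th member.

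Suppose that $B_k\ne0$ and $\tau_k=0$. Taking $z\in\operatorname{range}B_k$ then gains an amount of order $\sqrt t$ and loses $O(t)$, which contradicts optimality. Thus $\tau_j>0$ whenever $B_j\ne0$, and we omit the other nodes from the sums below. Differentiating at $t=0$ gives

$$
\sum_{j\succeq k}\frac{\|B_j^\top z\|^2}{\tau_j}\le\psi\|z\|^2\qquad\text{for all } k\in\mathcal T_R \text{ and } z\in\mathcal R_k. \tag{14}
$$

We apply Lemma 4 twice. In both cases we identify an input $(z_u)_{u\preceq m}$ of the corner at $m$ with $z=\sum_uz_u$. This vector has the same norm, because the $\mathcal V_u$ are orthogonal.

First take one row for each node $j$ with $B_j\ne0$. Place it at the parent of $j$ in $\mathcal B$, and let $M_{ju}$ be the restriction of $B_j^\top/\sqrt{\tau_j}$ to $\mathcal V_u$. The corner at $m$ maps $z$ to $(B_j^\top z/\sqrt{\tau_j})_{j\succ m}$. This depends only on the vectors $E_{m'}z\in\mathcal R_{m'}$ for the children $m'$ of $m$, so the rank is at most $2d$.

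To bound the norm of this corner, let $k$ range over the highest nodes of $\mathcal T_R$ strictly below $m$. The vectors $E_kz$ have disjoint supports, and $E_kz\in\mathcal R_k$ by (10). Applying (14) to each of them shows that the norm is at most $\sqrt\psi$. We may therefore take $\eta=2d\sqrt\psi$. With $a=\alpha$ and $b_j=\sqrt{\tau_j}$, Lemma 4 gives

$$
\|\alpha\|^2\le4\pi d\sqrt\Lambda\,\psi\,\|\alpha\| .
$$

Next take one row for each variable $i$, placed at $k(i)$. Let $M_{iu}$ be the restriction of $e_i^\top$ to $\mathcal V_u$, which has norm $\|V_ue_i\|$. The corner at $m$ maps $z$ to $E_mz\in\mathcal Y_m$. Its norm is at most one and its rank is at most $4d$. With $a=\alpha$ and $b=f$, Lemma 4 gives

$$
\|f\|^2\le8\pi d\sqrt\Lambda\,\|\alpha\|\,\|f\| .
$$

The two estimates together prove the lemma. □

### 5.2 Testing a policy

We now use a solution of (13) to construct random deviations that no policy can handle cheaply unless $\psi$ is small. Define $\sigma_i(\Gamma)=\sum_k(\Gamma_k)_{ii}$. These numbers are nonnegative and sum to one.

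**Lemma 6** *Let the reduced iterate have gap $G$, and suppose that there is a $K$-policy of excess cost at most $J$. For every optimal $\Gamma$ in (13),*

$$
\psi\le\frac{\sqrt3\,d\,(J+G)}{K}\,\max_i\sqrt{\frac{\sigma_i(\Gamma)}{w_i}} .
$$

*Proof* By (10), the matrix $E_k\big(\sum_{j\preceq k}\Gamma_j\big)E_k$ has its range in $\mathcal R_k$. Write it as $H_kH_k^\top$, where $H_k$ has $d$ columns. Then $H_1=0$, and

$$
\|B_k^\top H_k\|_F=\tau_k,\qquad\|H_{k(i)}^\top e_i\|^2=\sigma_i . \tag{15}
$$

For $k\ne1$, the difference $H_kH_k^\top-E_kH_{a(k)}H_{a(k)}^\top E_k=\Gamma_k$ is positive semidefinite. Hence $E_kH_{a(k)}=H_kL_k$ for a $d\times d$ matrix $L_k$ with $\|L_k\|\le1$. In a singular value decomposition of $L_k$, replace each singular value by a random sign with that mean. This gives a random orthogonal matrix $U_k$ with $\mathbb EU_k=L_k$.

Take the $U_k$ independent of one another and of a vector $\theta_1$ that is uniform on the unit sphere of $\mathbb R^d$. Put $z_1=g_1=0$ and, for $k\ne1$,

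$$
\theta_k=U_k\theta_{a(k)},\qquad z_k=H_k\theta_k,\qquad g_k=z_k-E_kz_{a(k)}\in\mathcal R_k .
$$

Every $\theta_k$ is uniform on the sphere, and

$$
\mathbb E[\,g_k\mid\theta_j,\ j\prec k\,]=0,\qquad E_j\sum_{k\preceq j}g_k=z_j . \tag{16}
$$

The vector $\nu=\sum_kg_k$ has mean zero and agrees with $z_k$ on the variables of node $k$. By (15), $|\nu_i|\le\sqrt{\sigma_i}$ for every outcome.

Choose the deviations

$$
\xi^k=\frac K{\sqrt d}\,C_k\frac{B_k^\top z_k}{\|B_k^\top z_k\|},
$$

with $\xi^k=0$ if the denominator vanishes. By (11), $\xi^k\in K\Xi^k$. Replacing $\theta_1$ by $-\theta_1$ shows that $\xi$ and $-\xi$ have the same distribution. Let $\tilde v=D^{-1}(\tilde x(\xi)-x)$, so that $\bar A\tilde v=\xi$. We estimate $\mathbb E\,\nu^\top\tilde v$ in two ways.

The average $\bar x$ of $\tilde x(\xi)$ and $\tilde x(-\xi)$ is feasible in (2), so

$$
s^\top\bar x=c_R^\top\bar x-b_R^\top y\le\mathrm{opt}_R+J-b_R^\top y\le J+G .
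$$

In particular the policy is bounded, and by symmetry $\mathbb E\,s^\top\tilde x(\xi)\le J+G$. Since $\tilde v_i=s_i\tilde x_i/\sqrt{w_i}-\sqrt{w_i}$, $\mathbb E\nu=0$ and $\tilde x\ge0$, we obtain

$$
\mathbb E\,\nu^\top\tilde v\le(J+G)\max_i\sqrt{\sigma_i/w_i}. \tag{17}
$$

For the other estimate, note that for $k\ne1$

$$
E_k\tilde v+R_k\bar T^k\tilde v^{a(k)}-\sum_{j\succeq k}R_j\xi^j\in\mathcal X_k .
$$

As $g_k\perp\mathcal X_k$, it follows that

$$
g_k^\top\tilde v=\sum_{j\succeq k}g_k^\top R_j\xi^j-g_k^\top R_k\bar T^k\tilde v^{a(k)} .
$$

By nonanticipativity, $\tilde v^{a(k)}$ is a function of the $\theta_j$ with $j\prec k$. The last term therefore has mean zero by (16). Summing over $k$ and using (16) again, we get

$$
\mathbb E\,\nu^\top\tilde v=\sum_j\mathbb E\,z_j^\top R_j\xi^j=\frac K{\sqrt d}\sum_j\mathbb E\|B_j^\top H_j\theta_j\| .
$$

For a matrix $M$ and $\theta$ uniform on the sphere,

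$$
\mathbb E\|M\theta\|^2=\frac{\|M\|_F^2}d,\qquad\mathbb E\|M\theta\|^4=\frac{\|M\|_F^4+2\|M^\top M\|_F^2}{d(d+2)}\le\frac{3\|M\|_F^4}{d^2}.
$$

Hölder's inequality, in the form $(\mathbb EY^2)^3\le(\mathbb EY)^2\,\mathbb EY^4$ for $Y\ge0$, gives $\mathbb E\|M\theta\|\ge\|M\|_F/\sqrt{3d}$. By (15), therefore, $\mathbb E\,\nu^\top\tilde v\ge K\psi/(\sqrt3\,d)$. Comparing this with (17) proves the lemma. □

### 5.3 Choice of the warm-start iterate

Lemma 3 is useful when $w_i$ is large relative to $f_i^2$, and Lemma 6 when it is large relative to $\sigma_i$. Both $f$ and $\sigma$ depend on $w$, so we meet the two requirements by a fixed point argument.

**Theorem 7** *Assume (A1) and (A2). Let $K>0$ satisfy*

$$
\beta:=\frac{9000\,d^3\log_2(2N_R)}{K}<1,
$$

*and let $J(K)<G<\infty$. For every positive vector $\lambda\in\mathbb R^{n_R}$ with $\sum_i\lambda_i=1$, there is a reduced iterate with*

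$$
x^\top s=G,\qquad x_is_i\ge\tfrac12G\lambda_i\quad\text{for all } i,
$$

*such that $\|\hat X^{-1}\Delta x\|_\infty=\|\hat S^{-1}\Delta s\|_\infty\le\beta$ on every refinement. The full step (5) then gives a strictly feasible primal–dual point of the complete problem with gap at most $G$. In particular, $G^*\le J(K)$.*

*Proof* If all the sets $\Xi^k$ equal $\{0\}$, take $w=G\lambda$. Otherwise consider the compact convex set

$$
\Omega=\Big\{w:\ \sum_iw_i=G,\ \ w\ge\tfrac12G\lambda\Big\}.
$$

Each $w\in\Omega$ determines a reduced iterate, and with it all the objects defined above. Let $\Phi(w)\subseteq\Omega$ consist of the vectors with entries

$$
G\Big(\frac{\lambda_i}2+\frac{f_i^2}{4\|f\|^2}+\frac{\sigma_i(\Gamma)}4\Big),\qquad\Gamma\text{ optimal in (13)}.
$$

This set is nonempty and convex, because (13) is a concave maximisation problem and $\sigma$ is linear.

We check that $\Phi$ has a closed graph. The matrices $D$ and $R_k$ are continuous in $w$. Each $\mathcal R_u$ is the image of a fixed space under an injective linear map that varies continuously. For an auxiliary vertex, the fixed space is the range of the stacked $T^j$ of the children that it groups together. Each $\mathcal Z_k$ is the orthogonal difference of two fixed nested spaces rescaled by $D^{-1}$. Hence the projectors onto these spaces are continuous, and so are the $V_u$ and $f$.

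Now let $w^{(t)}\to w$, and let corresponding optimal families converge to $\Gamma$. Then $\Gamma$ is feasible at $w$. Any family feasible at $w$ is a limit of families feasible at $w^{(t)}$: multiply its $k$th member on both sides by the projector onto $\mathcal R_k(w^{(t)})$, and normalise the total trace. Thus $\Gamma$ is optimal at $w$. Since the feasible families are uniformly bounded, the graph is closed.

By Kakutani's fixed point theorem, there is $w\in\Phi(w)$. It satisfies

$$
w_i\ge\frac{Gf_i^2}{4\|f\|^2},\qquad w_i\ge\frac{G\sigma_i(\Gamma)}4
$$

for an optimal $\Gamma$. As $G>J(K)$, Lemma 6 applies with $J=G$ and gives $\psi\le4\sqrt3\,d\sqrt G/K$. By (6) and Lemmas 3 and 5,

$$
\|\hat X^{-1}\Delta x\|_\infty\le\max_i\frac{2f_i}{\sqrt{w_i}}\le\frac{4\|f\|}{\sqrt G}\le\frac{512\sqrt3\,\pi^2d^3\Lambda}{K}\le\beta .\qquad\square
$$

Theorems 2 and 7 together give (1). We have not tried to optimise the constant.

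The vector $\lambda$ allows us to keep the new products away from zero. Suppose that the nodes in each class $r^{-1}(k)$ of a given refinement are equally likely, and choose $\lambda_i=|r^{-1}(k(i))|/n$. After the step, every product is at least $(1-\beta^2)G/(2n)$, and their mean is at most $G/n$. For $\beta\le1/2$, every product is thus at least $3/8$ of the mean. The new point lies in the one-sided wide neighbourhood used by long-step methods.

A candidate iterate can also be tested without forming a complete tree. By Lemma 3, it is universal if $2f_i<\sqrt{w_i}$ for all $i$. Given the $C_k$, this test needs only linear algebra on the reduced problem.

## 6 Lower bounds

### 6.1 Dependence on the dimension and the reduced tree

Neither $d$ nor $N_R$ can be removed from (1).

**Theorem 8** *(i) If $1\le K<d$, there is a two-stage instance satisfying (A1) and (A2), with $N_R=1$ and $J(K)=0$, that has no universal iterate.*

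*(ii) For every $K\ge1$ and every integer $H\ge1$, there is an instance satisfying (A1) and (A2) with $d=2$, $N_R=2^{H+1}$, $J(K)\le K\sqrt H$ and $G^*\ge H$.*

*Proof* (i) Take zero costs and a root with one variable fixed at one. The second stage has the constraints

$$
\sum_{j=1}^d(x_j^++x_j^-)=1,\qquad K(x_j^+-x_j^-)=\xi_j,\quad j=1,\dots,d,
$$

with deviations $\|\xi\|_1\le1$. The reduced feasible set is bounded and has a positive point, so (A1) holds. The system is feasible whenever $\|\xi\|_1\le K$, so $J(K)=0$.

By Theorem 2, a universal iterate is the value at zero of an affine $1$-policy. At both $\xi=e_j$ and $\xi=-e_j$, such a policy has $x_j^++x_j^-\ge1/K$. The same then holds at zero. Summing over $j$ gives $1\ge d/K$, a contradiction.

(ii) Take a binary tree with levels $0,\dots,H+1$ and equal branching probabilities. Give the two children of each node the signs $\epsilon_k=\pm1$, and put $M=KH+1$. A node that is not a leaf has two variables of zero cost. Both equal $M$ at the root. At levels $1,\dots,H$ they satisfy

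$$
x_1^k=x_1^{a(k)}+\epsilon_k\big(x_2^{a(k)}-M\big),\qquad x_2^k=M+\xi^k,\qquad|\xi^k|\le1 .
$$

A leaf has two variables of unit cost, with

$$
x_+^k-x_-^k=x_1^{a(k)}-M+\epsilon_k\big(x_2^{a(k)}-M\big).
$$

Then (A2) holds with $d=2$, the primal problem is strictly feasible, and $\mathrm{opt}_R=0$. For strict dual feasibility, take $y^k=0$ at the leaves and use $W^k=I$ to make the other slacks positive, working upwards.

On a scenario $k_0,\dots,k_{H+1}$, the leaf constraint becomes $x_+-x_-=Z$, where $Z=\sum_{t=1}^H\epsilon_{k_{t+1}}\xi^{k_t}$. Splitting $Z$ into its positive and negative parts defines a $K$-policy. For fixed $\xi$, the terms of $Z$ are orthogonal under the uniform distribution on scenarios. The mean of $|Z|$ is therefore at most $K\sqrt H$, and so $J(K)\le K\sqrt H$.

For any given leaf, there is an admissible $\xi$ with $Z(\xi)=H$ and $Z(-\xi)=-H$. An affine $1$-policy must thus have $x_++x_-\ge H$ at zero, in every leaf. By Theorem 2, every universal iterate has cost, and hence gap, at least $H$. □

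### 6.2 The symmetric neighbourhood

Theorem 7 allows some complementarity products to be far above their mean. If this is forbidden, a factor of order $\sqrt{n_R}$ is needed even for $d=N_R=1$.

**Theorem 9** *Let $0<\gamma<1$, let $m$ be a positive integer, and let $1\le K\le\gamma^6\sqrt m/16$. There is a two-stage instance satisfying (A1) and (A2), with $d=N_R=1$, $n_R=2m+4$ and $J(K)=0$, in which no reduced iterate in $\mathcal N_s(\gamma)$ is universal.*

*Proof* Put $M=8K/\gamma^2$, $\delta_0=K/\sqrt m$ and $\delta_t=K/m$ for $t=1,\dots,m$. All costs are zero. The root constraint is $z+\bar z=2M$, and the second stage is

$$
\sum_{t=0}^mu_t-z=-M+\xi,\qquad u_t+\bar u_t=2\delta_t,\quad t=0,\dots,m,
$$

with $|\xi|\le1$. The reduced feasible set is bounded and has a positive point, so the assumptions hold with $d=1$. Since $K\le\sum_t\delta_t\le2K$, the decision $z=M+\sum_t\delta_t$ admits recourse for all $|\xi|\le K$. Thus $J(K)=0$.

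Consider an iterate in $\mathcal N_s(\gamma)$. Feasibility gives $z,\bar z\ge M/2$. The multiplier of the linking constraint is the difference of the dual slacks of $z$ and $\bar z$. Its modulus is therefore at most $2\mu/(\gamma M)=\gamma\mu/(4K)$.

Up to sign, this multiplier is also the difference of the slacks $s_t$ and $\bar s_t$ of $u_t$ and $\bar u_t$. Each of these is at least $\gamma\mu/(2K)$, so they are within a factor two of each other. It follows that

$$
\gamma^2\delta_t/2\le\min\{u_t,\bar u_t\}\le\delta_t .
$$

Hence $\varrho_t=(s_t/u_t+\bar s_t/\bar u_t)^{-1}$ satisfies

$$
\frac{\gamma^5\delta_t^2}{8\mu}\le\varrho_t\le\frac{\delta_t^2}{\gamma\mu}.
$$

Take the refinement with two equally likely scenarios $\xi=\pm1$. By symmetry the step vanishes at the root. In each scenario it minimises $\sum_t\Delta u_t^2/\varrho_t$ subject to $\sum_t\Delta u_t=\pm1$. Since $\sum_t\delta_t^2=2\delta_0^2$,

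$$
|\Delta u_0|=\frac{\varrho_0}{\sum_t\varrho_t}\ge\frac{\gamma^6}{16}\ge\delta_0\ge\min\{u_0,\bar u_0\}.
$$

In one of the two scenarios, the full step therefore leaves the interior. □

## 7 Conclusions

For symmetric right-hand side deviations and under (A1) and (A2), the smallest gap at which a reduced-tree warm start succeeds on all refinements lies between $J(1)$ and $J(K)$, with $K=O(d^3\log(2N_R))$. From a suitable iterate, the ordinary modification step thus competes with every nonanticipative policy, however long the horizon. The bound is most informative for models with many stages and few linking quantities. The suitable iterate may have to lie outside any fixed symmetric neighbourhood.

Three questions remain open. The first is whether such an iterate can be computed in time polynomial in the size of the reduced problem. The second is the best magnification factor: the exponent of $d$ lies between $1$ and $3$, and that of $\log N_R$ between $1/2$ and $1$. The third is whether the result extends to deviations in the costs and matrices.
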